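# Window Cuts and a Factor-Two Threshold for the Working Days Constraint in Crew Rostering

Claude

*Autonomous unpublished manuscript*

The rule that limits a crew member to $p$ consecutive working days is studied in isolation from resource constraints such as flight time limits. The multicommodity flow model of Cappanera and Gallo imposes this rule one window of $p+1$ days at a time. We ask how much overtime remains possible when every window is treated exactly, but separately. On their graph, a flow in the convex hull of each single window decomposes into rosters with at most $\max\{p,2p-3\}$ consecutive working days. For $p\ge4$ the bound is tight, and over $m$ days no family of inequalities improves it if each of them uses fewer than $\lfloor (m-p)/(p-3)\rfloor$ windows. On general timed networks the bound is $2p-1$, and it is the exact limit of polynomial time. For fixed $p\le q$, splitting an integral flow into rosters with limit $q$, given that limit $p$ is attainable, is polynomial if $q\ge 2p-1$ and NP-hard otherwise. For covering all activities with identical employees under a minimum rest rule, the same task is polynomial if $q\ge2p-1$ and NP-hard if $q\le 2p-5$. It also follows that finite-horizon aircraft routing is NP-complete with a three-day maintenance interval.

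*Subject classifications:* transportation, scheduling, personnel: crew rostering; programming, integer: valid inequalities; analysis of algorithms: approximation.

## 1. Introduction

The enforcement of a limit on consecutive working days is examined. Labor agreements commonly allow at most $p$ working days in a row, so every *window* of $p+1$ days must contain a day off. Cappanera and Gallo (2004) model a roster as a path in a layered graph and write one constraint for each employee and window. They tighten the linear programming (LP) relaxation with cover inequalities and their liftings, each derived from a single window. Noting that the covers become very numerous in short haul operations, they leave the dynamic selection of cuts for future work.

This raises a question about the approach as a whole. Suppose that all the inequalities that a single window can yield have been added. How far from legal can the rosters hidden in a feasible flow still be? We measure this in working days. The answer also determines how well the rule can be enforced in polynomial time.

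Earlier work falls into three groups. The first concerns formulations. The rule can be built into the columns of a set partitioning model (Gamache et al. 1999), or into an expanded graph that counts elapsed days, as Parmentier and Meunier (2017) do for aircraft. Valid inequalities for related personnel models are given by Felici and Gentile (2004) and Balakrishnan et al. (2022). For paths with a small hop limit, see Dahl and Gouveia (2004).

The second group concerns a single rest. Ghildiyal and Muralidhara (2026) use maximum flows to give each machine of a fixed interval schedule one break of unit length, and show that longer breaks make the problem NP-hard. Tellache and Baldacci (2025) prove that it is NP-hard to cover the nodes of an acyclic graph by disjoint paths that each contain a marked arc.

The third group concerns recurring rests, mostly in the form of aircraft maintenance every $\gamma$ days. When the daily routings are fixed, Gopalan and Talluri (1998) and Talluri (1998) give polynomial cases with $\gamma\le4$. The work closest to ours is by Meunier et al. (2025), who prove that the finite-horizon problem is NP-complete for each fixed $\gamma\ge4$ and leave $\gamma\le3$ open. Minimizing the longest path in an integral flow decomposition with general lengths is strongly NP-hard (Pieńkosz and Kołtyś 2015). We know of no earlier result that determines by how much a recurring limit must be relaxed to make such a problem tractable.

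Section 2 sets out the model. In §3 the single-window hulls are described and their guarantee is proved. Section 4 shows that inequalities on a few windows cannot improve it. The complexity results are in §5, and §6 lists what remains open.

The main contributions are the exact worst-case strength of the window-by-window approach (Theorems 1 and 2), and the complexity of splitting an integral flow for every pair of a true limit $p$ and a tolerated limit $q$ (Theorems 3 and 4). For rostering identical employees under a minimum rest rule, we locate the threshold to within three values of $q$, which fixes the best approximation ratio at 2 unless P = NP.

## 2. The Model

The horizon consists of days $1,\dots,m$. For $0\le t\le m$, *night* $t$ lies between day $t$ and day $t+1$.

**Definition 1.** A *timed network* is an acyclic directed graph $G=(N,E)$ with an origin $o$ that no arc enters, a destination $d$ that no arc leaves, and a night $\nu(i)$ for each node $i$. We require $\nu(o)=0$, $\nu(d)=m$, and $\nu(i)\le\nu(j)$ for each arc $(i,j)$. This arc *covers* days $\nu(i)+1,\dots,\nu(j)$. An arc that covers no day is a *link*. Every other arc is either a *service arc* or a *rest arc*, and a rest arc covers one day.

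A *roster* is a path from $o$ to $d$. It contains exactly one arc covering each day. A *stretch* is a maximal sequence of consecutive days covered by service arcs, and a roster is *$p$-legal* if its stretches last at most $p$ days.

Fix $p\ge1$. For $1\le t\le m-p$, *window* $t$ consists of days $t,\dots,t+p$, and $S_t$ is the set of rest arcs covering one of these days. A roster *meets* window $t$ if it contains an arc of $S_t$. It is $p$-legal exactly when it meets every window.

**Definition 2.** A timed network is a *compatibility graph* if each service or rest arc has its own two end nodes, and each link goes from $o$ or the end of such an arc to $d$ or the beginning of such an arc.

This is the graph of Cappanera and Gallo. General timed networks also allow links in series. These arise when waiting times, or several flight legs in one day, are represented explicitly.

A *decomposition* of an $o$–$d$ flow $x$ writes $x$ as a positive combination of incidence vectors of rosters. It is *integral* if the weights are integers. It is $p$-legal, or meets a window, if all its rosters do. We write $x(K)=\sum_{e\in K}x_e$.

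For a set $I$ of windows, let $W_p(I)$ be the convex hull of the rosters that meet all the windows of $I$. Let $W_p$ be the convex hull of the $p$-legal rosters, and let

$$Q_p=\bigcap_{t=1}^{m-p}W_p(\{t\}).$$

Thus $W_p$ is the ideal relaxation for one employee, and $Q_p$ is the best one obtainable from single windows. Preassigned and forbidden activities only fix variables to 1 or 0, so the inclusions proved below also hold in their presence. Resource constraints are not considered.

We study two integer problems for fixed $p\le q$. The number $n$ of employees is given in unary.

**SPLIT$(p,q)$.** Given a timed network and an integral flow of value $n$, find an integral $q$-legal decomposition, or correctly report that no integral $p$-legal one exists.

**COVER$(p,q)$.** There are $n$ identical employees, initially rested. Each activity $e$ has a first day, a last day, a demand $c_e$, a start time $\sigma_e$, and a *ready time* $\rho_e$. The ready time is the time on the day after $e$ at which the minimum rest that follows $e$ expires. An activity $f$ beginning on that day may follow $e$ if and only if $\rho_e\le\sigma_f$. A day off may precede or follow anything. Find $n$ $q$-legal rosters that cover each $e$ exactly $c_e$ times, or correctly report that no such $p$-legal rosters exist.

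COVER is the full coverage question for the model of Cappanera and Gallo when only the physiologic rest and working days constraints are kept. Our hardness results for both problems hold already for distinguishing instances with a $p$-legal solution from instances with no $q$-legal solution.

## 3. Valid Inequalities

Cappanera and Gallo impose $x(S_t)\ge1$ and add the cover inequalities $x(c)\le|c|-1$, where $c$ is a sequence of compatible activities that fills a window. These constraints give no guarantee on the length of a stretch.

To see this, take $p\ge2$ and one service activity per day. Give weight $p/(p+1)$ to the roster that always works, and weight $1/(p+1)$ to the roster that always rests. All the constraints hold with equality, and with one activity per day lifting adds nothing. Yet the only decomposition of this flow contains a stretch of $m$ days.

Stronger inequalities come from cuts. For $U\subseteq N$ with $o\in U$, let $K_t(U)$ be the set of arcs $(i,j)$ with $i\in U$ such that $j\notin U$ or $(i,j)\in S_t$. For a flow of value $n$, the *window cuts* are

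$$x(K_t(U))\ge n. \tag{1}$$

The following is an application of the max-flow min-cut theorem. It is close to the unit break algorithm of Ghildiyal and Muralidhara (2026).

**Proposition 1.** *A flow $x$ of value $n$ has a decomposition that meets window $t$ if and only if (1) holds for all $U$. One maximum flow computation yields either a violated cut or such a decomposition, which is integral if $x$ is integral.*

**Proof.** Follow a roster up to its first arc in $S_t$. Either it has left $U$ by then, or that arc has its tail in $U$. Hence (1) is necessary.

Conversely, redirect all the arcs of $S_t$ to a new sink, and use $x$ as the capacities. The cuts separating $o$ from this sink have capacities $x(K_t(U))$. If (1) holds, there is a flow $y\le x$ of value $n$, which splits into paths from $o$ that each end with an arc of $S_t$.

In $G$, the vector $x-y$ is nonnegative and vanishes on the arcs leaving $o$. Its net outflow at any node other than $d$ equals the weight of the paths that end there. Hence $x-y$ splits into paths that continue them to $d$. All these steps preserve integrality. □

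With $n=1$, the flow constraints and (1) therefore describe $Q_p$, and $m-p$ maximum flows separate over it. The choice $U=N$ gives $x(S_t)\ge1$. The cover inequalities for the working days constraint and their liftings are valid for $W_p(\{t\})$, so they are all implied.

Proposition 1 gives a different decomposition for each window. The next lemma combines decompositions whose windows overlap only slightly. Define

$$\delta=\begin{cases}\max\{1,p-2\}&\text{if $G$ is a compatibility graph,}\\ p&\text{otherwise.}\end{cases}$$

The pairing in the second part of the proof resembles the one used at an airport in four-day aircraft routing (Talluri 1998, Meunier et al. 2025).

**Lemma 1.** *Let $\mathcal P$ and $\mathcal Q$ be decompositions of the same flow $x$. Suppose that $\mathcal P$ meets all the windows of $I$, that $s=\max I$, and that $\mathcal Q$ meets a window $t\ge s+\delta$. Then some decomposition of $x$ meets all the windows of $I\cup\{t\}$. It is integral if $\mathcal P$ and $\mathcal Q$ are.*

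**Proof.** Fix a day $g$. For each arc $e$ covering $g$, the rosters through $e$ have total weight $x_e$ in both decompositions. Pair them, subdividing weights when needed. For each pair $(P,Q)$, form the roster that follows $P$ up to $e$ and $Q$ after $e$. The new rosters decompose $x$. Each agrees with $P$ on the days up to $g$ and with $Q$ on the days from $g$ on.

If $t\ge s+p$, take $g=s+p$. Then any pairing works.

Otherwise $G$ is a compatibility graph and $p\ge2$. Take $g=s+p-1$. Window $s$ ends on day $g+1$, the other windows of $I$ end by day $g$, and $t\ge g-1$. Call $P\in\mathcal P$ *critical* if its only rest in window $s$ is on day $g+1$. Call $Q\in\mathcal Q$ *critical* if its only rest in window $t$ is on day $g-1$. It suffices to pair each critical $P$ with a $Q$ that rests on day $g+1$, and each critical $Q$ with a $P$ that rests on day $g-1$.

Fix $e$. The weight of the rosters through $e$ that rest on day $g+1$ is determined by $x$. It is zero if $e$ covers that day, and otherwise it is the flow on the links from $e$ to rest arcs. So $\mathcal Q$ has enough such rosters for all the critical rosters of $\mathcal P$ through $e$. By symmetry, $\mathcal P$ has enough rosters resting on day $g-1$ for the critical rosters of $\mathcal Q$.

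Since $p\ge2$, a critical $P$ works on day $g-1$ and a critical $Q$ works on day $g+1$. The two requirements therefore involve disjoint sets of rosters on both sides. Satisfy both, and pair the remaining rosters arbitrarily. □

**Theorem 1.** *Let $q^*=\max\{p,2p-3\}$ for a compatibility graph, and $q^*=2p-1$ for a general timed network. Every flow that satisfies the window cuts has a $q^*$-legal decomposition. If the flow is integral, an integral one can be found in polynomial time. In particular,*

$$W_p\subseteq Q_p\subseteq W_{q^*}. \tag{2}$$

**Proof.** Apply Proposition 1 to windows $1,\,1+\delta,\,1+2\delta,\dots$, and combine the decompositions in this order by Lemma 1. Any $p+\delta$ consecutive days contain $\delta$ consecutive windows, and hence one of the chosen windows. So no stretch lasts more than $p+\delta-1=q^*$ days. An integral decomposition has at most $n$ rosters, so each step takes polynomial time. □

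On a compatibility graph, the window cuts thus give the exact hull for $p\le3$. For larger $p$, add them to the multicommodity model for every employee. By (2), the resulting LP bound lies between the bounds obtained by convexifying the rule exactly with limit $p$ and with limit $2p-3$.

## 4. Combining Several Windows

One might hope to improve Theorem 1 by deriving inequalities from two or more windows together. In the worst case this fails until the windows are spread over the whole horizon.

**Definition 3.** A set $I$ of windows is *sufficient for $q$* if every $q+1$ consecutive days of the horizon contain a window of $I$.

If $I$ is sufficient for $q$, then $W_p(I)\subseteq W_q$ trivially. For $q<2p-3$, all the other sets together fail to give this inclusion.

**Theorem 2.** *Let $p\le q\le2p-4$ and $m\ge q+1$. There are a compatibility graph with one-day activities and a point $x\notin W_q$ such that $x\in W_p(I)$ for every set $I$ that is not sufficient for $q$.*

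**Proof.** Let $k=m-q$. For $j=1,\dots,k$, create a chain of $q+1$ one-day service activities on days $j,\dots,j+q$, with consecutive ones linked. Write the chain as $A_j\,u_j\,B_j$. The *front* $A_j$ has $p-2$ activities, $u_j$ is a single activity, and the *back* $B_j$ has $q-p+2$ activities.

Add a copy $A_0$ of $A_1$, linked to $u_1$, and a copy $B_{k+1}$ of $B_k$, linked from $u_k$. Link $u_j$ to $u_{j+1}$ for $j<k$. Add one rest arc per day, and link these into a path from $o$ to $d$. Finally, link each front from the preceding rest arc (or from $o$), each back to the following rest arc (or to $d$), and each $u_j$ to both adjacent rest arcs.

For $j\in\{1,\dots,k\}$, consider these $2k+1$ stretches:

- $A_j\,u_j\,B_j$, $\;A_0\,u_1$, and $u_k\,B_{k+1}$;
- $A_i\,u_i\,u_{i+1}$ and $u_i\,B_i$, for each $i<j$;
- $A_i\,u_i$ and $u_{i-1}\,u_i\,B_i$, for each $i>j$.

The first fills days $j,\dots,j+q$. All the others last at most $\max\{p,\,q-p+4\}=p$ days. Complete each stretch to a roster by resting on all other days, and let $x$ be the average of these rosters.

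Whatever $j$ is, the rosters use each front, each back, and each link incident with some $u_i$ exactly once. Flow conservation determines the remaining values, so $x$ does not depend on $j$.

If $I$ is not sufficient for $q$, choose $j$ so that days $j,\dots,j+q$ contain no window of $I$. All the rosters of the $j$th list then meet every window of $I$. Hence $x\in W_p(I)$.

Let $K^+$ be the set of links entering a back, and $K^-$ the set of links from a rest arc to some $u_i$. A stretch that contains both a front and a back lasts at least $q+1$ days. In a $q$-legal roster, every stretch that contains a back therefore begins with a link of $K^-$. So the inequality

$$x(K^+)\le x(K^-) \tag{3}$$

is valid for $W_q$. Our point violates it, because $x(K^+)=(k+1)/(2k+1)$ and $x(K^-)=k/(2k+1)$. □

**Corollary 1.** *Let $p\ge4$ and $m\ge3p-6$. On some compatibility graph, a point outside $W_{2p-4}$ satisfies every inequality that is valid for some $W_p(I)$ with $|I|<\lfloor (m-p)/(p-3)\rfloor$. In particular, the bound $2p-3$ of Theorem 1 is tight.*

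**Proof.** A set that is sufficient for $2p-4$ contains one of every $p-3$ consecutive windows. It thus has at least $\lfloor (m-p)/(p-3)\rfloor\ge2$ elements. □

For example, take $p=6$, as in the case study of Cappanera and Gallo, and $m=31$. Single windows guarantee stretches of at most nine days. Using all the inequalities that follow from any seven windows does not guarantee eight.

## 5. Complexity Results

**Theorem 3.** *SPLIT$(p,q)$ and COVER$(p,q)$ are solvable in polynomial time whenever $q\ge2p-1$.*

**Proof.** For SPLIT, test the window cuts. If one is violated, there is no $p$-legal decomposition. Otherwise apply Theorem 1.

For COVER, build the usual time-line network. Night $t$ is a path of links. Between its first and last nodes it has, in increasing order, one node for each ready time of an activity ending on day $t$ and each start time of an activity beginning on day $t+1$. Equal times share a node. An activity is a service arc from the node of its start time to the node of its ready time. The rest arc of day $t$ goes from the last node of night $t-1$ to the first node of night $t$. The first node of night 0 is $o$, and the last node of night $m$ is $d$. The $o$–$d$ paths are exactly the rosters of the instance.

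All covers induce the same flow $x$. Indeed, $x_e=c_e$ on service arcs, a rest arc carries $n$ minus the demand of its day, and conservation then determines the flow on every link. If one of these values is negative, no cover exists. Otherwise the covers are the integral decompositions of $x$, and we solve SPLIT. □

We now turn to lower bounds. A *pattern* is an acyclic directed graph whose nodes have nights and whose arcs are links or one-day service arcs. Each node is a *source* with a single leaving arc, a *terminal* with a single entering arc, or an *inner* node with equal indegree and outdegree. A *partition* divides the arcs into paths from sources to terminals. The *length* of a path is the difference between the nights of its ends.

As in the reduction of Even et al. (1976), one class of paths encodes a truth assignment and blocks another. Here, however, a falsified clause costs an employee only one extra day. The task is to make the same employee pay on many successive days, although the assignment may change from day to day. We do this by providing a separate route for every sequence of clauses.

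**Lemma 2.** *Fix $\kappa\in\{0,1\}$ and $p\ge2+3\kappa$, and let $\ell=2p-1-3\kappa$. From a 3SAT formula $\varphi$ one can build in polynomial time a pattern, with all nights positive, such that:*

*(i) if $\varphi$ is satisfiable, some partition has all lengths at most $p$;*

*(ii) if $\varphi$ is unsatisfiable, every partition has a path of length at least $\ell$;*

*(iii) if $\kappa=1$, the links form node-disjoint paths of inner nodes, and every inner node is an end of a service arc.*

**Proof.** We may assume that every variable occurs, and that each clause has three distinct variables, listed in increasing order of index. Let $r=\ell-p\ge1$.

The pattern has *stages* $j=1,\dots,r$. The *upper* nodes of stage $j$ lie in night $j+p-2\kappa$, and its *lower* nodes lie in night $j+p-\kappa$. An arc within a night is a link, and an arc to the next night is a service arc.

An *inlet* of a node is a private path of service arcs from a new source to that node. An *outlet* is a private path of service arcs from the node to a new terminal. If both ends lie in the same night, a single link is used instead. The nights of the sources and terminals of stage $j$ are as follows.

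| Inlet | Night of its source | Outlet | Night of its terminal |
|---|---|---|---|
| initial ($j=1$ only) | $1$ | short | $j+p$ |
| relief | $j+1$ | long | $j+2p-3\kappa$ |
| fresh | $j+p-3\kappa$ | final ($j=r$ only) | $r+1+p$ |

*Lanes.* Stage $j$ has a *lane* $(C,\omega)$ for every sequence $C=(C_1,\dots,C_r)$ of clauses and every word $\omega\in\{1,2,3\}^{j-1}$. The lane has three upper nodes $a_1,a_2,a_3$, which stand for the literals of $C_j$, and the links $(a_1,a_2)$ and $(a_2,a_3)$. All three nodes have a fresh inlet. Nodes $a_1$ and $a_2$ have a relief inlet. If $j=1$, node $a_1$ also has an initial inlet.

*Cycles.* Fix a stage and a variable $z$. Let $a^1,\dots,a^k$ be the lane nodes of this stage that stand for $z$ or $\neg z$. For each $h$, add an upper node $b^h$ with a fresh inlet and a relief inlet, and two lower nodes $T^h,F^h$ with a long outlet each. Add the arcs

$$(a^h,T^h),\quad(a^h,F^h),\quad(b^h,F^h),\quad(b^h,T^{h+1}),\qquad\text{where }T^{k+1}=T^1.$$

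If directions are ignored, these arcs form a cycle of length $4k$. If $a^h$ stands for $z$, then $T^h$ gets a short outlet and $F^h$ is called the *exit* of $a^h$. If $a^h$ stands for $\neg z$, the two roles are exchanged.

*Exits.* For $j<r$, an arc joins the exit of $a_i$ in lane $(C,\omega)$ to node $a_1$ of lane $(C,\omega i)$ in stage $j+1$. For $j=r$, each exit gets a final outlet.

The graph is acyclic, and its inner nodes are balanced. Its size is polynomial because $r$ is fixed. If $\kappa=1$, all inlets, outlets, and cycle arcs consist of service arcs. The links then form the paths $a_1,a_2,a_3$, each preceded by an exit when $j>1$. This proves (iii).

Each cycle has exactly two perfect matchings. Let the one containing the arcs $(a^h,F^h)$ encode $z=\text{true}$, and let the other encode $z=\text{false}$. By construction:

($*$) The unmatched cycle arc at a lane node leads to a node with a short outlet if its literal is true, and to its exit if its literal is false.

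*Proof of (i).* Use the matchings of one satisfying assignment in every stage. Send each path from a fresh inlet along its matching arc to a long outlet. These paths have length $p$.

Suppose inductively that the path entering each lane of stage $j$, by an initial inlet or from an exit, has its source in night $j$. Send it along the links to a true literal and then, by ($*$), to a short outlet. It has length $p$.

Since the nodes are balanced, the paths from the relief inlets can be routed over all the remaining arcs of the stage. Their sources lie in night $j+1$. Each either ends in a short outlet, with length $p-1$, or leaves through an exit. All the exits are used by such paths, which continues the induction. Those that leave stage $r$ end in a final outlet and have length $p$.

*Proof of (ii).* Suppose that a partition has all lengths below $\ell$. We claim that, for each stage $j$ and variable $z$, the paths from the fresh inlets of the cycle of $z$ end in the long outlets of that cycle. We use induction on $j$ and, within a stage, on the index of $z$.

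A path ending in one of these $2k$ long outlets has its source later than night $j+2p-3\kappa-\ell=j+1$. It comes from a stage at most $j$, so it starts in a fresh inlet. The fresh inlets that can reach this cycle are its own $2k$, those of earlier stages, and those of variables of smaller index in stage $j$. By induction, the paths of the last two groups end elsewhere. The claim follows by counting.

None of these paths uses a link $(a_i,a_{i+1})$, since such a link leads to a variable of larger index, from which there is no return within the stage. Each thus takes a cycle arc at its own upper node, and these arcs form a perfect matching. So every stage $j$ encodes an assignment, and this assignment falsifies some clause $C_j$.

Let $C=(C_1,\dots,C_r)$, and follow the path from the initial inlet of the first-stage lane of $C$. Suppose that it enters a lane $(C,\omega)$ of stage $j$. It must leave the nodes $a_1,a_2,a_3$ by an unmatched cycle arc. All three literals are false, so by ($*$) it reaches an exit. The long outlet there is taken by a path from a fresh inlet. Hence our path continues into a lane $(C,\omega i)$, or into a final outlet if $j=r$.

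This path runs from night 1 to night $r+1+p$. Its length is $r+p=\ell$, a contradiction. □

**Theorem 4.** *Let $p\le q$ be fixed.*

*(a) SPLIT$(p,q)$ is NP-hard if $q\le2p-2$, even when the flow is 1 on every arc.*

*(b) COVER$(p,q)$ is NP-hard if $q\le2p-5$, even when all the activities last one day and have unit demand.*

**Proof.** In both parts, let $n$ be the number of sources of the pattern, and let $m$ exceed all its nights.

(a) Here $p\ge2$, and we apply Lemma 2 with $\kappa=0$. Join $o$ to each source, and each terminal to $d$, by private paths of rest arcs. The integral decompositions of the all-ones flow correspond to the partitions, and the stretch lengths are the path lengths.

(b) Here $p\ge5$, and we apply Lemma 2 with $\kappa=1$. By (iii), we can give the inner nodes of each night distinct numbers in $\{1,\dots,\lambda\}$, for some $\lambda$, so that every link goes from a number to the next one. Give the sources number 0 and the terminals number $\lambda+1$. Each service arc becomes an activity on the day that it covers. Its start time is the number of its tail, and its ready time is the number of its head. Only the order of these times matters.

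Next add *fillers*, which are one-day activities with start time 0 and ready time $\lambda+1$. For each source in night $s$, add fillers on days $s-1,s-3,\dots$. For each terminal in night $t$, add fillers on days $t+2,t+4,\dots$. Both sequences continue to the boundary of the horizon.

Every partition gives a cover by $n$ rosters, in which each path is extended by days off alternating with fillers. The stretches are the paths and the single fillers. Fix such a cover. In each night $1,\dots,m-1$, every employee does one of three things:

- passes from a day off to an activity with start time 0;
- passes from an activity with ready time $\lambda+1$ to a day off;
- passes from one service arc of a path of the partition to the next.

Now consider the time-line network of Theorem 3. A link of this network that is incident with a time in $\{1,\dots,\lambda\}$ carries one unit if it corresponds to a link of the pattern, and nothing otherwise. But all covers induce the same flow. So in every cover, an employee who arrives at an inner node continues along the arcs of the pattern, and each link of the pattern is used once.

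An activity with start time 0 cannot follow another activity, and one with ready time $\lambda+1$ cannot precede another. Hence in every cover the stretches other than fillers form a partition. Since $\ell=2p-4>q$, Lemma 2 completes the proof. □

**Corollary 2.** *In both SPLIT and COVER, the problem of minimizing the longest stretch has a polynomial 2-approximation. Unless P = NP, it has no polynomial $(2-\varepsilon)$-approximation for any $\varepsilon>0$.*

**Proof.** Run the algorithm of Theorem 3 with $q=2p-1$ for $p=1,2,\dots,m$, and keep the first solution found. For the lower bound, apply Theorem 4 with a fixed $p>4/\varepsilon$, $p\ge5$, and $q=2p-5$. □

The exact hull $W_p$ gives no better guarantee for SPLIT than the window cuts do. To see this, take an instance of Theorem 4(a). Send half of each fresh path along each of its two cycle arcs. Send half of the flow entering a lane to the short outlet reached from $a_1$, and half to the one reached from $a_2$. Let the relief flow fill the remaining capacity. This is a fractional $p$-legal decomposition for every formula. For an unsatisfiable formula, no integral $(2p-2)$-legal decomposition exists.

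We next apply the results to aircraft routing. In the *constrained path partition problem* of Meunier et al. (2025), the arcs of a layered acyclic graph with balanced inner nodes must be partitioned into source-to-sink paths. Some of the arcs between layers are maintenance arcs. A path may traverse at most $\gamma-1$ other arcs between layers before it traverses a maintenance arc. Merging the sources and merging the sinks turns this into SPLIT with the all-ones flow and $p=\gamma-1$. Conversely, the instances of Theorem 4(a) have this form once $o$ and $d$ are split into $n$ copies. Theorems 3 and 4(a) thus give the following.

**Corollary 3.** *Fix $2\le\gamma\le\gamma'$. Given an instance of constrained path partition that is feasible for $\gamma$, finding a solution for $\gamma'$ is polynomial if $\gamma'\ge2\gamma-2$, and NP-hard otherwise.*

Meunier et al. reduce constrained path partition to finite-horizon aircraft routing, and reduce the "quiet night" version of the latter back to it (their Lemmas 3.1 and 3.3). Both reductions preserve $\gamma$. Hence finite-horizon aircraft routing is NP-complete for $\gamma=3$, and its quiet night version is polynomial for $\gamma=2$.

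Finally, Cappanera and Gallo also allow an arbitrary list of forbidden successions between activities. The flow is then no longer determined by the instance, and no constant guarantee survives.

**Proposition 2.** *If arbitrary successions between service activities may be forbidden, COVER$(p,q)$ is NP-hard for all fixed $5\le p\le q$.*

**Proof.** Take the lanes and cycles of Lemma 2 with $r=q$ stages, without inlets, outlets, or links. The *nodes* are now one-day activities with unit demand. The upper nodes of stage $j$ lie on day $2j$, and the lower nodes on day $2j+1$. Let $m=2r+1$.

The cycle arcs are allowed successions. For each lane of stage $j$, add two activities on day $2j-1$, or three if $j=1$. These, and the exit that feeds the lane, may each be followed by any of $a_1,a_2,a_3$. All other successions between service activities are forbidden.

Call an activity *opening* if no service activity may precede it, and *closing* if none may follow it. Let $n$ be the number of opening activities. As in Theorem 4(b), add fillers on alternate days before each opening activity and after each closing one. No service activity may precede or follow a filler.

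Any choice of perfect matchings in the cycles and in the $3\times3$ blocks gives a cover. In it, the number of employees off on a day $t<m$ equals the number of opening activities and fillers on day $t+1$. The number of employees off is the same in every cover. Hence in every cover each of the other activities directly follows a service activity, and the successions form such perfect matchings.

Read $z$ as true in a stage if each $a^h$ is followed by $T^h$. An employee at a lane node then moves to its exit exactly when its literal is false. If $\varphi$ is satisfiable, use a satisfying assignment in every stage, and match each exit to a true literal of the lane that it feeds. No stretch then exceeds five days. If $\varphi$ is unsatisfiable, follow a sequence of falsified clauses as in Lemma 2. This gives a stretch of $2r+1>q$ days. □

## 6. Conclusions

The window-by-window treatment of the working days constraint has been analyzed in the worst case. All the inequalities that single windows yield can be separated by maximum flows. On the graph of Cappanera and Gallo they guarantee stretches of at most $\max\{p,2p-3\}$ days. For $p\ge4$, a better guarantee requires inequalities that involve windows throughout the horizon. On general timed networks, the guarantee $2p-1$ is the best that any polynomial algorithm for splitting integral flows can give, unless P = NP.

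The classification of COVER is not complete. The values $q\in\{2p-4,\,2p-3,\,2p-2\}$ with $q\ge p$ are not settled here. For $p=6$, the problem is NP-hard for $q\le7$ and polynomial for $q\ge11$. Our algorithmic guarantees also assume identical employees and no resource constraints. No computational tests were made, so the effect of the window cuts on real short haul instances remains to be measured.
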